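\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hj}{{\hat\jmath}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\IF}{IF}

\title[Optimal estimation of quantile oriented sensitivity indices]{Estimation of quantile oriented sensitivity indices: efficiency at the critical smoothness and exact rates below it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct an estimator of the first order quantile oriented sensitivity index which is asymptotically normal and efficient as soon as the conditional quantile is H\"older of order $\beta\ge 1/2$, endpoint included. For $\beta<1/2$ the same estimator converges at the rate $n^{-\beta}(\log n)^{\beta-1}$, and we prove that this rate is minimax. The estimator uses neither $\beta$ nor the H\"older constant, and no conditional density is assumed.
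\end{abstract}

\maketitle

\section{Introduction}

The output $Y$ of a numerical model usually depends on several uncertain inputs, and sensitivity analysis asks how much of its variability is due to a given input $X$. The Sobol index answers in terms of the variance. Fort, Klein and Rachdi \cite{FKR} replaced the square loss by a general contrast. When the quantity of interest is a quantile of level $\alpha\in(0,1)$, the contrast is $\psi(y,\theta)=(y-\theta)(\alpha-\one_{y\le\theta})$, and one obtains the index of \emph{quantile oriented sensitivity analysis} (QOSA),
\begin{equation}\label{eq:S}
S=1-\frac{\E\big[\min_\theta \E(\psi(Y,\theta)\mid X)\big]}{\min_\theta\E\,\psi(Y,\theta)} .
\end{equation}

Maume-Deschamps and Niang \cite{MN} expressed $S$ through the Conditional Tail Expectation, derived a kernel estimator, and stated a central limit theorem under the assumption $\E Y^2<\infty$. Their proof treats the estimated quantiles as exact. We shall see that some regularity is in fact necessary, whatever the estimator. Another kernel estimator is studied in \cite{BFIL}, and random forest estimators in \cite{EM}. The same ratio appears in \cite{NEV} as a coefficient of determination for quantile regression.

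The closest general results are the efficiency theorems for cross-fitted estimators in \cite{WGSC} and \cite{DH}. Applied to \eqref{eq:S}, they require an estimator of the conditional quantile $q$ with excess risk $o_P(n^{-1/2})$. Suppose that $X$ has dimension $d$ and that $q$ lies in a known H\"older ball of order $\beta$. For $\beta>d/2$ the ball is a Donsker class, and empirical risk minimisation supplies such an estimator. This range, and the form of the limit variance, should therefore be regarded as known. For $\beta=d/2$ the usual entropy bound gives only $n^{-1/2}\log n$, and for $\beta<d/2$ it gives $n^{-\beta/d}$.

In this paper we estimate the excess risk of a preliminary fit and subtract it. For $0<\beta\le1$, with a single estimator that does not depend on the H\"older ball, we prove the following.
\begin{itemize}
\item The central limit theorem holds, with the efficient variance, for $\beta\ge d/2$, \emph{including the critical value} (Theorem \ref{th:clt}).
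\item For $\beta<d/2$ the error is of order $n^{-\beta/d}(\log n)^{\beta/d-1}$ (Theorem \ref{th:rate}).
\item These rates are minimax, logarithm included. Moreover, for $\beta<d/2$ every estimator fails to be $\sqrt n$-consistent at some fixed law (Theorem \ref{th:low}).
\end{itemize}
The exact threshold is thus $\beta=1/2$ for the first order indices of \cite{MN}, and Lipschitz regularity for pairs of inputs. Only one quantile curve has to be regular. The conditional law may have atoms and may otherwise depend on $x$ in an arbitrary way.

Several tools are borrowed. Unbiased estimation of a smooth approximation of the absolute value, and lower bounds by moment matching, come from \cite{LNS}; see also \cite{CL} and, for $L^1$ distances and Bayes errors on finite alphabets, \cite{JHW}. A change of regime at $\log n$ observations per cell also occurs for populations of binomial parameters \cite{VKVK}. Our selection rule is Lepski's method \cite{L} in the form given in \cite{GN}. Lower bounds at a fixed law for Bayes errors appear in \cite{ADG}. The ingredients specific to our problem are the localised approximation of Proposition \ref{pr:smooth} and the stopping rule of Section \ref{sec:proc}. The latter prevents errors from adding up over $\log n$ scales at the critical smoothness.

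Section \ref{sec:def} sets the notation. Section \ref{sec:rel} relates the quantile contrast to averages over dyadic cells. Section \ref{sec:est} contains the estimator, its asymptotic properties, the lower bounds and an example.

\section{Main definitions}\label{sec:def}

Let $Y=f(X,X')$ be an integrable real output, where $X$ is the input, or the group of $d$ inputs, under study. We observe $n$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$, whose law is $P$. An estimator is a possibly randomised function of these pairs. We assume that the law $\mu$ of $X$ has support $[0,1]^d$ and a density bounded by a known constant $\kappa\ge1$. Independent inputs with known continuous laws are brought to this form, with $\kappa=1$, by their distribution functions. This does not change $S$.

Put $a(t,x)=\PP(Y\le t\mid X=x)-\alpha$, which is nondecreasing in $t$. A conditional $\alpha$-quantile is a function $q$ such that, for a version of the conditional law,
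\begin{equation}\label{eq:sign}
a(t,x)\le0\ \text{ for }t<q(x),\qquad a(t,x)\ge0\ \text{ for }t\ge q(x).
\end{equation}
The contrast $\psi$ is $1$-Lipschitz in each variable, and
\begin{equation}\label{eq:diff}
\E\big(\psi(Y,\theta')-\psi(Y,\theta)\mid X=x\big)=\int_\theta^{\theta'}a(t,x)\,dt .
\end{equation}
For a function or a constant $\theta$, let $\cR(\theta)=\E\,\psi(Y,\theta(X))$, and let $\cR_n(\theta)$ be its empirical version. If $\theta^*$ is an $\alpha$-quantile of $Y$, then
\[
S=1-\cR(q)/D,\qquad D=\cR(\theta^*).
\]
We always assume $D>0$, that is, $Y$ is not constant.

For $0<\beta\le1$, we write $P\in\mathcal H(\beta,M)$ if $q$ can be chosen with
\[
|q(x)|\le M,\qquad |q(x)-q(x')|\le M\|x-x'\|_\infty^\beta .
\]
The subclass on which also $\E Y^2\le M^2$ and $D\ge1/M$ is denoted by $\mathcal P(\beta,M)$. The central limit theorem will require the following condition.
\begin{itemize}
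\item[(U)] The $\alpha$-quantile of $Y$ is unique, and so is that of $Y$ given $X=x$ for $\mu$-almost every $x$.
\end{itemize}
Under (U), for almost every $x$, the inequalities \eqref{eq:sign} are strict when $t\ne q(x)$. Finally, set
\[
\rho_n(s)=\begin{cases}n^{-1/2}&\text{if }s\ge1/2,\\ n^{-s}(\log n)^{s-1}&\text{if }0<s<1/2.\end{cases}
\]
We write $u_\pm=\max(\pm u,0)$. The letter $C$ denotes constants which depend at most on $\kappa$.

\section{Relation between the quantile contrast and dyadic averages}\label{sec:rel}

The only \emph{cell} of level $0$ is $[0,1]^d$. Each cell $B$ of level $j$ is halved into two cells $B',B''$ of level $j+1$, the coordinates being cut in cyclic order. A cell of level $j$ has diameter at most $2\cdot2^{-j/d}$ and mass at most $p_j=\kappa2^{-j}$. Define
\begin{gather*}
\zeta_{B,t}(x,y)=\one_{x\in B}(\one_{y\le t}-\alpha),\qquad a_B(t)=\E\,\zeta_{B,t}(X,Y)=\int_Ba(t,x)\,d\mu(x),\\
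\varphi(u,v)=u_-+v_--(u+v)_-=\min(|u|,|v|)\one_{uv<0},
\end{gather*}
and $\varphi_B(t)=\varphi(a_{B'}(t),a_{B''}(t))$. For a cell $A$ of level $j$, let $\mathcal D_k(A)$ be the set of cells contained in $A$ with levels $j,\dots,j+k-1$.

\begin{proposition}[Excess risk of a constant]\label{pr:tel}
Let $A$ be a cell of level $j$, let $W=[\theta,\theta']$, and let $\bar q(x)$ be the projection of $q(x)$ on $W$. Assume that $q$ oscillates by at most $\delta$ on each cell of level $j+k$. Then
\[
\E\big[\one_{X\in A}\big(\psi(Y,\theta)-\psi(Y,\bar q(X))\big)\big]
=\int_W\Big(a_A(t)_-+\sum_{B\in\mathcal D_k(A)}\varphi_B(t)\Big)dt+V,
\]
where $0\le V\le\delta\min(|a_A(t_0)|,|a_A(t_1)|)$ for all $t_0<\inf_Aq$ and $t_1\ge\sup_Aq$.
\end{proposition}

\begin{proof}
By \eqref{eq:sign} and \eqref{eq:diff}, the left side equals $\int_W\int_Aa(t,x)_-\,d\mu\,dt$. The integrand on the right telescopes to $\sum_Ba_B(t)_-$, where $B$ runs over the cells of level $j+k$ in $A$. Hence
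\[
V=\sum_B\int_W\min\Big(\int_Ba(t,x)_-\,d\mu,\ \int_Ba(t,x)_+\,d\mu\Big)dt .
\]
The minimum vanishes unless $t\in[\inf_Bq,\sup_Bq]$. On this interval it is at most $-a_B(t_0)$ and at most $a_B(t_1)$, by monotonicity and \eqref{eq:sign}. It remains to sum over $B$.
\end{proof}

We now approximate $\varphi_B$ by a smooth function of expectations. A uniform approximation of $\varphi$ would create an error at every $t$, whereas $\varphi_B$ lives on a short interval of unknown position. We confine the error with a weight built from $a_B$ itself.

Let $h$ be the probability density proportional to $(\sin(x/4)/x)^4$, let $H$ be its distribution function, and let $G(x)=\int(x-z)_-h(z)\,dz$. Then $G'=H-1$ and $G''=h$, so these functions are entire. For $\tau,\delta>0$ put
\begin{gather*}
g_\tau(u)=\tau G(u/\tau),\\
F_\tau(u,v,y,z)=\big(g_\tau(u)+g_\tau(v)-g_\tau(u+v)\big)\big(H(y/\tau)-H(z/\tau)\big),\\
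\boldsymbol\zeta^\delta_{B,t}=(\zeta_{B',t},\ \zeta_{B'',t},\ \zeta_{B,t+\delta},\ \zeta_{B,t-\delta}),\qquad \mathbf a_B(t)=\E\,\boldsymbol\zeta^\delta_{B,t}(X,Y).
\end{gather*}

\begin{proposition}[Localised approximation]\label{pr:smooth}
Assume that $q$ oscillates by at most $\delta$ on $B$. Then
\begin{equation}\label{eq:approx}
\sup_u|g_\tau(u)-u_-|\le C\tau,\qquad\int_\R|F_\tau(\mathbf a_B(t))-\varphi_B(t)|\,dt\le C\delta\tau .
\end{equation}
Moreover, there is a numerical constant $K\ge1$ such that the differentials satisfy
\begin{equation}\label{eq:der}
|F^{(k)}(b)[z_1,\dots,z_k]|\le K^k\tau^{1-k}\qquad(k\ge1,\ \|z_i\|_\infty\le1)
\end{equation}
for $F=g_\tau$ at every $b\in\R$, and for $F=F_\tau$ at $b=0$ and at every $b=\mathbf a_B(t)$.
\end{proposition}

\begin{proof}
The first bound holds because $\int|z|h(z)\,dz<\infty$. Suppose that $\varphi_B(t)>0$, say $a_{B'}(t)>0>a_{B''}(t)$. By \eqref{eq:sign}, $q$ takes on $B$ a value $\le t$ and a value $>t$. So $t\in[\inf_Bq,\sup_Bq]$, and $t-\delta<q\le t+\delta$ on $B$. By \eqref{eq:sign} and monotonicity,
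\begin{equation}\label{eq:cone}
a_B(t+\delta)\ge a_{B'}(t)\ge\varphi_B(t),\qquad a_B(t-\delta)\le a_{B''}(t)\le-\varphi_B(t).
\end{equation}
Let $w(t)=H(a_B(t+\delta)/\tau)-H(a_B(t-\delta)/\tau)$. The function $H(a_B(\cdot)/\tau)$ is nondecreasing with values in $[0,1]$, so $0\le w\le1$ and $\int_\R w\le2\delta$. By \eqref{eq:cone}, the symmetry of $h$ and Markov's inequality,
\[
\varphi_B(1-w)\le2\varphi_B\big(1-H(\varphi_B/\tau)\big)\le C\tau\one_{\varphi_B>0}.
\]
Thus $|F_\tau(\mathbf a_B)-\varphi_B|\le C\tau(w+\one_{\varphi_B>0})$, whose integral is at most $3C\delta\tau$.

Bernstein's inequality \cite[Ch.~11]{Boas} states that $\sup_\R|f'|\le\sup_\R|f|$ for an entire function $f$ of exponential type at most $1$. Applied repeatedly to $h(x)$ and $xh(x)$, it gives
\[
|h^{(k)}(x)|\le C,\qquad|xh^{(k)}(x)|\le C(k+1)\qquad(k\ge0).
\]
The first inequality bounds $g_\tau^{(k)}$ by $C\tau^{1-k}$. It gives the same bound for each partial derivative of $F_\tau$ of order $k$ which involves $u$ or $v$. Derivatives involving both $y$ and $z$ vanish. At the points under consideration we have $\varphi(u,v)\le\min(|y|,|z|)$, by \eqref{eq:cone}. Therefore
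\[
|\partial_y^kF_\tau|\le(|y|+C\tau)\,\tau^{-k}|h^{(k-1)}(y/\tau)|\le Ck\tau^{1-k},
\]
and likewise for $z$. The differential is a sum of $4^k$ terms, and \eqref{eq:der} follows.
\end{proof}

\section{Estimation of the quantile contrast index}\label{sec:est}

\subsection{Estimation procedure}\label{sec:proc}

Let $n\ge8$ and $m=n/4$. Let $J$ be the largest integer with $J2^J\le m$, so that $2^J\asymp n/\log n$. Put
\[
k_j=\lceil(j+1)^{1/4}\rceil,\qquad J'=J+k_J,\qquad\sigma_j=\sqrt{p_j/m},\qquad\lambda_j=4(j+1)\sigma_j .
\]
The smoothing parameters and the degrees are
\[
(\tau_l,N_l)=\begin{cases}\big(100K\sigma_l/\sqrt{l+1},\ \infty\big)&\text{if }l\le J,\\[2pt]
\big(100Kp_l\,i/J,\ \lfloor J/(16i)\rfloor\big)&\text{if }l=J+i,\ 1\le i\le k_J.\end{cases}
\]
We first build an estimator $T_{M,s}$ of $\cR(q)$ for given $M>0$ and $s\in(0,1/2]$. The pair will later be chosen from the data. Set $\delta_j=2M2^{-js}$. Call $(M,s)$ \emph{admissible} if $|q|\le M$ and $q$ oscillates by at most $\delta_l$ on every cell of level $l\le J'$. This is the case when $P\in\mathcal H(\beta,M)$ and $s\le\beta/d$.

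\begin{enumerate}
\item Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each half, draw an independent Poisson variable $\mathcal N$ with mean $m$. The first $\mathcal N$ observations of the half form its \emph{Poisson sample}.

\item Let $\hat a_B(t)=m^{-1}\sum\zeta_{B,t}(Z_i)$, the sum being over the first Poisson sample. For $B$ of level $j$, let $t_B=\min\{t:\hat a_B(t)\ge\lambda_j\}$. Call $B$ \emph{resolved} if $t_B$ exists and $\hat a_B(t_B-3\delta_j)\le-\lambda_j$. Starting from $[0,1]^d$, split cells as long as they are resolved and have level less than $J$. The final cells are the \emph{leaves}. Let $\hj$ be the smallest level of a leaf.

\item If a leaf $A$ has level $j\ge1$ and parent $B$, let $W_A$ be the projection of the interval $[t_B-4\delta_{j-1},\,t_B+\delta_{j-1}]$ on $[-M,M]$. If $j=0$, let $W_A=[-M,M]$. In both cases $W_A$ has length at most $8\delta_j$. On $A$, let $\hat\theta(x)$ be the left endpoint of $W_A$.

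\item For an entire function $F$ and a vector-valued function $\zeta$, put
\[
U_l(F,\zeta)=\sum_{k=0}^{N_l}\frac1{k!\,m^k}\sum_{i_1,\dots,i_k}F^{(k)}(0)[\zeta(Z_{i_1}),\dots,\zeta(Z_{i_k})],
\]
where the indices are distinct and run over the second Poisson sample. This is a finite sum. Let $\cR'_n$ be the empirical risk on the whole second half, and set
\[
T'=\cR_n'(\hat\theta)-\sum_{A\text{ leaf}}\int_{W_A}\Big(U_j(g_{\tau_j},\zeta_{A,t})+\sum_{B\in\mathcal D_{k_j}(A)}U_l(F_{\tau_l},\boldsymbol\zeta^{\delta_l}_{B,t})\Big)dt .
\]
Here $j$ is the level of $A$ and $l$ is the level of $B$.

\item Exchange the halves. Let $T_{M,s}$ be the average of the two values of $T'$, each weighted by the size of the half used in its Step 4. For $T_{M,s}$, the symbol $\hj$ denotes the smaller of the two levels found in Step 2.
\end{enumerate}
If a Poisson variable exceeds the size of its half, we set instead $T_{M,s}=\cR_n(0)$ and $\hj=0$. We also set $T_{M,s}=\cR_n(0)$ when $n<8$. In the analysis we first extend each half to an infinite sample, so that the Poisson samples are Poisson processes with intensity $mP$. The exceptional event is handled at the end of the proof of Proposition \ref{pr:main}.

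For a cell $B$ of level $j\le J$, let $e_B=\|\hat a_B-a_B\|_\infty$ if this norm is at least $\lambda_j$, and $e_B=0$ otherwise. Let $\varepsilon_j$ be the sum of the $e_B$ over all cells with level in $[j-1,J]$. On each leaf $A$, let $\bar q$ be the projection of $q$ on $W_A$.

\begin{lemma}\label{le:tree}
Let $(M,s)$ be admissible.
\begin{enumerate}
\item[(i)] $\PP(\varepsilon_j>0)\le C2^{-j}$ and $\E\,\varepsilon_j\le C2^{-j}n^{-1/2}$.
\item[(ii)] If $A$ is a leaf of level $j$, $t_0=\inf_Aq-\delta_j$ and $t_1=t_0+3\delta_j$, then
\[\min(|a_A(t_0)|,|a_A(t_1)|)\le C\lambda_j+e_A.\]
\item[(iii)] $0\le\cR(\bar q)-\cR(q)\le4M\varepsilon_\hj$, and $\bar q=q$ if $\varepsilon_\hj=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B$ have level $j\le J$. The centred number of Poisson points in $B\times(-\infty,t]$ is a martingale $\Pi_t$, and $m\|\hat a_B-a_B\|_\infty\le2\sup_t|\Pi_t|$. For $|u|\le1$ we have $\E e^{u\Pi_\infty}\le e^{u^2mp_j}$. Since $mp_j\ge1$, Doob's inequality with $u=\pm(mp_j)^{-1/2}$ gives
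\[
\PP(\|\hat a_B-a_B\|_\infty\ge x\sigma_j)\le2e^{1-x/2}.
\]
Hence $\PP(e_B>0)\le Ce^{-2j}$ and $\E e_B\le C(j+1)e^{-2j}\sigma_j$. Sum over the $2^j$ cells, and then over the levels.

(ii) If $j=J$, then $|a_A|\le p_J\le C\lambda_J$, because $mp_J\le2\kappa(J+1)$. Otherwise $A$ is not resolved. If $\hat a_A(t_1)\ge\lambda_j$, then $t_A\le t_1$, and so $\hat a_A(t_0)\ge\hat a_A(t_A-3\delta_j)>-\lambda_j$. Thus $\hat a_A(t_1)<\lambda_j$ or $\hat a_A(t_0)>-\lambda_j$. As $a_A(t_0)\le0\le a_A(t_1)$, the minimum is at most $2\lambda_j+e_A$.

(iii) There is nothing to prove if $\hj=0$. Let $A$ be a leaf of level $j$ with parent $B$, and suppose that $q(x)>\max W_A$ for some $x\in A$. Since $|q|\le M$, we have $\max W_A\ge t_B+\delta_{j-1}$, so $q>t_B$ on all of $B$. Then $a(t_B,\cdot)\le0$ on $B$, while $\hat a_B(t_B)\ge\lambda_{j-1}$. Consequently $e_B>|a_B(t_B)|$. By \eqref{eq:diff} and monotonicity, the points of $A$ where $q>\max W_A$ contribute to $\cR(\bar q)-\cR(q)$ at most
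\[
2M\int_B|a(t_B,x)|\,d\mu=2M|a_B(t_B)|\le2Me_B .
\]
If $q(x)<\min W_A$ for some $x\in A$, then $q<t_B-3\delta_{j-1}$ on $B$, and the same argument applies at the point $t_B-3\delta_{j-1}$. The two cases exclude each other, both force $e_B>0$, and $B$ has two children.
\end{proof}

\begin{lemma}\label{le:U}
Let $(M,s)$ be admissible, let $U=U_l(F,\zeta)$ be one of the statistics of Step 4, for a fixed cell of level $l$ and a fixed $t$, and let $b=\E\zeta(X,Y)$. Then
\[
|\E U-F(b)|\le C\tau_l2^{-k_J},\qquad\var U\le C\sigma_l^2\,2^{l/8}.
\]
\end{lemma}

\begin{proof}
We drop the index $l$ from $\tau_l,N_l,p_l,\sigma_l$. Let $\tilde F$ be the Taylor polynomial of $F$ at $0$ of degree $N$, with $\tilde F=F$ if $N=\infty$. We use the classical identities
\begin{equation}\label{eq:chaos}
\E U=\tilde F(b),\qquad\var U=\sum_{k\ge1}\frac1{k!\,m^k}\int\big(\tilde F^{(k)}(b)[\zeta(z_1),\dots,\zeta(z_k)]\big)^2dP^{\otimes k}.
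\end{equation}
To check them, note that the untruncated statistic of $e^{\langle\xi,\cdot\rangle}$ is $\prod_i(1+\langle\xi,\zeta(Z_i)\rangle/m)$. The product of two such statistics has expectation
\[
\exp\Big(\langle\xi+\xi',b\rangle+\frac1m\int\langle\xi,\zeta\rangle\langle\xi',\zeta\rangle\,dP\Big).
\]
Comparing coefficients in $\xi,\xi'$ proves \eqref{eq:chaos} for finite $N$. Next, $\|b\|_\infty\le p$, so \eqref{eq:der} at $0$ gives, for every degree,
\begin{equation}\label{eq:der2}
|\tilde F^{(k)}(b)[z_1,\dots,z_k]|\le K^k\tau^{1-k}e^{Kp/\tau}\qquad(k\ge1,\ \|z_i\|_\infty\le1).
\end{equation}
It also bounds the partial sums of $U$ by $|F(0)|+\tau(1+K/(m\tau))^{\mathcal N}$, which is square integrable. The case $N=\infty$ of \eqref{eq:chaos} follows by dominated convergence.

The function $\zeta$ vanishes outside a set of mass at most $p$. If $l\le J$, there is no bias, and \eqref{eq:der} at $b$ yields
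\[
\var U\le\sum_{k\ge1}\frac{(K\sigma)^{2k}\tau^{2-2k}}{k!}\le K^2\sigma^2e^{K^2\sigma^2/\tau^2}=K^2\sigma^2e^{(l+1)/10^4}.
\]
If $l=J+i$, then $Kp/\tau=J/(100i)$ and $mp\ge J2^{-i}$, so $K^2\sigma^2/\tau^2\le2^iJ/10^4$. By \eqref{eq:der2} and $iN\le J/16$,
\[
\var U\le K^2\sigma^2e^{J/50}\sum_{k<N}\frac{(2^iJ/10^4)^k}{k!}\le K^2\sigma^2\,2^{J/16}e^{J/50+J/10^4}\le K^2\sigma^22^{J/8}.
\]
Finally,
\[
|\tilde F(b)-F(b)|\le\tau\sum_{k>N}\frac{(Kp/\tau)^k}{k!}\le\tau2^{-N-1}e^{J/(50i)}\le\tau2^{-J/(32i)},
\]
and $J/(32i)\ge J/(32k_J)\ge k_J-C$.
\end{proof}

The error of $T_{M,s}$ is described by two known nonincreasing sequences. For $0\le j\le J$, let
\[
b_j=\max_{j\le i\le J}\Big(\sum_{l=i}^{i+k_i-1}2^l\delta_l\tau_l+2^i\lambda_i\delta_{i+k_i}\Big),\qquad v_j=n^{-1/2}\sum_{l=j}^{J'}\delta_l2^{l/8}.
\]

\begin{proposition}[Error bound]\label{pr:main}
There is a constant $C_0$, depending only on $\kappa$, such that for every admissible pair
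\[
|T_{M,s}-\cR_n(q)|\le C_0b_\hj+\Xi\,v_\hj,
\]
where $\Xi\ge0$ is a random variable with $\E\,\Xi\le C$.
\end{proposition}

\begin{proof}
Consider $T'-\cR_n'(q)$ conditionally on the first Poisson sample.

\emph{Mean.} Write $\cR(\hat\theta)-\cR(q)=[\cR(\hat\theta)-\cR(\bar q)]+[\cR(\bar q)-\cR(q)]$. Lemma \ref{le:tree}(iii) bounds the second bracket. Expand the first by Proposition \ref{pr:tel} on each leaf $A$, with $k=k_j$ if $A$ has level $j$. By Lemma \ref{le:tree}(ii), the remainder $V$ is at most $\delta_{j+k_j}(C\lambda_j+e_A)$. By \eqref{eq:approx} and Lemma \ref{le:U}, each term attached to a cell of level $l$ in $A$ is estimated with a bias of at most
\[
C\delta_l\tau_l+C\delta_j\tau_l2^{-k_J}\le C\delta_l\tau_l .
\]
There are $2^{l-j}$ such cells. So $A$ contributes at most $C2^{-j}b_\hj+2Me_A$. The numbers $2^{-j}$ are the volumes of the leaves and sum to one. The conditional mean is therefore at most $C_0b_\hj+6M\varepsilon_\hj$ in absolute value.

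\emph{Standard deviation.} For a cell of level $l$ in $\mathcal D_{k_j}(A)$, the length of $W_A$ is at most $8\cdot2^{k_l}\delta_l\le C2^{l/16}\delta_l$. By Lemma \ref{le:U} and Minkowski's inequality, the integrals attached to this cell have standard deviation at most $C\delta_l\sigma_l2^{l/8}$. Different cells of level $l$ use disjoint parts of the Poisson process, so their terms are independent. Level $l$ thus contributes at most $Cn^{-1/2}\delta_l2^{l/8}$. The term $\cR_n'(\hat\theta)-\cR_n'(q)$ has standard deviation at most $Cn^{-1/2}\|\hat\theta-q\|_\infty$. This norm is always at most $2M$, and is at most $8\delta_\hj$ if $\varepsilon_\hj=0$. The conditional standard deviation is therefore at most $Cv_\hj+CMn^{-1/2}\one_{\varepsilon_\hj>0}$.

\emph{Conclusion.} Since $v_j\ge M2^{-j/2}n^{-1/2}$, Lemma \ref{le:tree}(i) gives
\[
\E\,\frac{M\varepsilon_\hj+Mn^{-1/2}\one_{\varepsilon_\hj>0}}{v_\hj}\le\sum_{j=0}^J2^{j/2}\big(\sqrt n\,\E\varepsilon_j+\PP(\varepsilon_j>0)\big)\le C .
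\]
This proves the bound for $T'-\cR'_n(q)$. It passes to the average of the two halves because $b_j$ and $v_j$ are nonincreasing. When a Poisson variable is too large, the error is at most $M\le\sqrt n\,v_0$. This event has exponentially small probability, so we may add $\sqrt n$ times its indicator to $\Xi$.
\end{proof}

Let us evaluate the two sequences. From the definitions,
\begin{align*}
2^l\delta_l\tau_l&\le CMn^{-1/2}\,2^{l(1/2-s)}(l+1)^{-1/2}&&(l\le J),\\
2^l\delta_l\tau_l&\le CM2^{-Js}J^{-1}\,i2^{-is}&&(l=J+i),\\
2^j\lambda_j\delta_{j+k_j}&\le CMn^{-1/2}\,2^{j(1/2-s)}(j+1)2^{-sk_j}&&(j\le J).
\end{align*}
For $s=1/2$, a leaf of level $j$ involves only $k_j$ levels, each of order $Mn^{-1/2}(j+1)^{-1/2}$ at most. Hence
\begin{equation}\label{eq:crit}
b_j+v_j\le CMn^{-1/2}(j+1)^{-1/4}\qquad(s=1/2).
\end{equation}
For $s<1/2$, the third bound is at most a constant $C_s$ times the first one taken at $l=j$. The sum of the first two over all levels is at most $C_sM2^{-Js}/J$, because $n^{-1/2}2^{J/2}\asymp J^{-1/2}$. Also $v_0\le CMJn^{-1/2}2^{J'(1/8-s)_+}$, which is smaller by a power of $n$. Thus
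\begin{equation}\label{eq:sub}
b_0+J^2v_0\le C_sM2^{-Js}/J\asymp M\rho_n(s)\qquad(s<1/2),
\end{equation}
where $C_s$ depends on $s$ and $\kappa$ and is bounded on compact subsets of $(0,1/2)$.

It remains to choose $(M,s)$. For integers $1\le r<3J/2$, let
\[
(M_r,s_r)=\begin{cases}(r,\ 1/2)&\text{if }r\le J,\\ \big(J,\ 1/2-(r-J)/J\big)&\text{if }r>J.\end{cases}
\]
If a pair in this list is admissible, so are all the later ones. Let $I_r$ be the closed interval with centre $T_{M_r,s_r}$ and half-length $\omega_r=C_0b_\hj+r^2v_\hj$, computed for the $r$-th pair. Let $\hat r$ be the smallest index for which $\bigcap_{r\ge\hat r}I_r$ is not empty, and let $\hat T$ be the midpoint of this intersection. Our estimator is
\begin{equation}\label{eq:est}
\hat S_n=1-\hat T/\hat D,\qquad\hat D=\min_{\theta\in\R}\cR_n(\theta),
\end{equation}
with $\hat S_n=0$ if $\hat D=0$.

Suppose that the pair of index $r_1$ is admissible. By Proposition \ref{pr:main} and Markov's inequality, $\cR_n(q)$ belongs to every $I_r$ with $r\ge r_1$, except on an event of probability at most $\sum_{r\ge r_1}Cr^{-2}$. Outside that event, $\hat r\le r_1$ and $\hat T\in I_{r_1}$. Hence
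\begin{equation}\label{eq:lepski}
\PP\big(|\hat T-\cR_n(q)|>2\omega_{r_1}\big)\le C/r_1 .
\end{equation}

\subsection{Asymptotic properties}

\begin{theorem}[Rate of convergence]\label{th:rate}
For all $d\ge1$, $0<\beta\le1$ and $M>0$,
\[
\lim_{u\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\beta,M)}\PP\big(|\hat S_n-S|>u\,\rho_n(\beta/d)\big)=0 .
\]
\end{theorem}

\begin{proof}
Put $s=\beta/d$. All the bounds below are uniform over the class. If $s\ge1/2$, every fixed index $r_1\ge M$ is admissible once $J\ge r_1$, and $\omega_{r_1}\le Cr_1^3n^{-1/2}$ by \eqref{eq:crit}.

If $s<1/2$ and $n$ is large, let $r_1>J$ be the first index with $s_{r_1}\le s+\log_2(J/M)/J'$. Then $J2^{-ls_{r_1}}\ge M2^{-ls}$ for $l\le J'$, so this pair is admissible. The grid of exponents has mesh $1/J$. Therefore $s_{r_1}\to s$ and
\[
J2^{-Js_{r_1}}\le2M2^{-Js}(J/M)^{k_J/J'}\le4M2^{-Js}.
\]
By \eqref{eq:sub}, $\omega_{r_1}=O(\rho_n(s))$. In both cases \eqref{eq:lepski} gives $\hat T-\cR_n(q)=O_P(\rho_n(s))$.

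Let $\theta_n$ be an empirical $\alpha$-quantile of $Y$, and let $F_Y$ and $F_{Y,n}$ be the true and empirical distribution functions. Since $\cR(\theta^*)\le\cR(\theta_n)$, the unconditional form of \eqref{eq:diff} gives
\begin{equation}\label{eq:den}
0\le\cR_n(\theta^*)-\hat D\le|\theta_n-\theta^*|\,\|F_{Y,n}-F_Y\|_\infty .
\end{equation}
By Markov's inequality, $|\theta^*|\le\E|Y|/\min(\alpha,1-\alpha)$, and the empirical analogue holds for $\theta_n$. The last norm in \eqref{eq:den} is $O_P(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. By Chebyshev's inequality, $\cR_n(\theta^*)-D$ and $\cR_n(q)-\cR(q)$ are $O_P(n^{-1/2})$. We conclude using $D\ge1/M$ and $0\le\cR(q)\le D$.
\end{proof}

\begin{theorem}[Asymptotic normality and efficiency]\label{th:clt}
Assume that $\E Y^2<\infty$, that {\rm(U)} holds, and that $P\in\mathcal H(\beta,M)$ for some $M$ and some $\beta\in[d/2,1]$. Let
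\[
\IF(x,y)=\frac{(1-S)\,\psi(y,\theta^*)-\psi(y,q(x))}{D}.
\]
Then $\hat S_n-S=n^{-1}\sum_{i=1}^n\IF(Z_i)+o_P(n^{-1/2})$. In particular,
\[
\sqrt n\,(\hat S_n-S)\xrightarrow[n\to\infty]{\mathcal L}N(0,\sigma^2),\qquad\sigma^2=\var\IF(X,Y).
\]
The estimator is regular and efficient at $P$ in the nonparametric model.
\end{theorem}

\begin{proof}
Fix an admissible pair with $s=1/2$ and a cell $A$ of level $j$. By (U) and $\mu(A)>0$, the left side of Lemma \ref{le:tree}(ii) is a positive number which does not depend on $n$. The right side tends to zero in probability. So $A$ is a leaf with probability tending to zero. There are finitely many cells at each level, hence $\hj\to\infty$ in probability.

By \eqref{eq:crit}, $\omega_{r_1}=o_P(n^{-1/2})$ for every fixed $r_1\ge M$. Letting $n\to\infty$ and then $r_1\to\infty$ in \eqref{eq:lepski}, we get $\hat T=\cR_n(q)+o_P(n^{-1/2})$. Under (U) we have $\theta_n\to\theta^*$, so \eqref{eq:den} gives $\hat D=\cR_n(\theta^*)+o_P(n^{-1/2})$. The expansion and the limit law follow by the delta method.

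For efficiency, let $dP_u=(1+ug)\,dP$ with $g$ bounded and centred. Let $q_u$ and $\cR_u$ be a conditional quantile and the risk under $P_u$. The value $q_u(x)$ lies between conditional $P$-quantiles of levels $\alpha\pm O(u)$. Hence $q_u\to q$ almost everywhere as $u\to0$, and $|q_u|$ is dominated by a multiple of $\E(|Y|\mid X)$. As $q$ and $q_u$ minimise their respective risks,
\[
u\,\E[g\,\psi(Y,q_u(X))]\le\cR_u(q_u)-\cR(q)\le u\,\E[g\,\psi(Y,q(X))].
\]
The numerator of \eqref{eq:S} thus has derivative $\E[g\,\psi(Y,q(X))]$ at $u=0$. Likewise the denominator has derivative $\E[g\,\psi(Y,\theta^*)]$, so that $S$ has derivative $\E[g\IF]$. These scores are dense among centred square integrable functions, so $\IF$ is the efficient influence function. An estimator which is asymptotically linear with this influence function is regular and efficient \cite[Lemma 25.23]{vdV}.
\end{proof}

\begin{remark}
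The variance in \cite[Proposition 4.2]{MN} is built from the variables
\[
Y\Big(\frac{\one_{Y>q(X)}}{1-\alpha}-1\Big)\quad\text{and}\quad Y\Big(\frac{\one_{Y>\theta^*}}{1-\alpha}-1\Big).
\]
One obtains $\sigma^2$ by replacing the leading factors $Y$ by $Y-q(X)$ and $Y-\theta^*$. This makes the variance, like the index, invariant under translations of $Y$. When $\sigma>0$, computing \eqref{eq:est} on a fixed number of disjoint batches of equal size gives a Student confidence interval with exact asymptotic level.
\end{remark}

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{th:low}
Let $d\ge1$, $0<\beta\le1$, and let $M$ exceed a constant depending only on $\alpha$. Write $\rho_n=\rho_n(\beta/d)$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all large $n$ and every estimator $\tilde S_n$,
\[\sup_{P\in\mathcal P(\beta,M)}\PP(|\tilde S_n-S|\ge c\rho_n)\ge1/3.\]
\item[(ii)] Let $\beta<d/2$. For every sequence of estimators $\tilde S_n$ and every sequence $\epsilon_n\downarrow0$, there is a law $P\in\mathcal P(\beta,M)$, not depending on $n$, such that
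\[\limsup_{n\to\infty}\PP(|\tilde S_n-S|\ge\epsilon_n\rho_n)\ge1/3.\]
Under this law, {\rm(U)} holds, $X$ is uniform, and $Y$ is bounded and has a conditional density given $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $X$ is uniform. Suppose first that $\beta\ge d/2$. Let $Y=uX^{(1)}+\xi$, where $u\in[0,1]$, $X^{(1)}$ is the first coordinate of $X$, and $\xi$ is an independent standard normal variable. The index is $0$ for $u=0$ and positive for $u=1$. Hence two neighbours in the grid of mesh $1/\lceil\sqrt n\rceil$ have indices at least $2cn^{-1/2}$ apart. The Kullback divergence between the two laws of the sample is at most $1/6$. By Pinsker's inequality their total variation distance is less than $1/3$, which gives (i). From now on $\beta<d/2$.

\emph{Two priors.} Let $\eta_0=\min(\alpha,1-\alpha)/2$. For $|\eta|\le\eta_0$, set
\[
\nu_\eta=(\alpha+\eta)\,\mathcal U[-2,-1]+(1-\alpha-\eta)\,\mathcal U[1,2],
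\]
where $\mathcal U$ denotes the uniform law. Its $\alpha$-quantile is unique if $\eta\ne0$. By \eqref{eq:diff}, its minimal risk is
\[
\gamma(\eta)=\int\psi(y,0)\,d\nu_\eta(y)-|\eta|-\frac{\eta_+^2}{2(\alpha+\eta)}-\frac{\eta_-^2}{2(1-\alpha-\eta)} .
\]
The integral is affine in $\eta$, so $\gamma(\eta)+|\eta|$ has a Lipschitz derivative. We use two classical facts on uniform approximation by polynomials of degree $L$ on $[-\eta_0/2,\eta_0/2]$ (see \cite{DL,CL}). The best error for $|\eta|$ is of exact order $1/L$ (Bernstein), and it is $O(L^{-2})$ for a function with Lipschitz derivative (Jackson). The best error for $\gamma$ is therefore of order $1/L$. By the Hahn--Banach and Riesz theorems, for large $L$ there are probability measures $\pi_0,\pi_1$ on this interval with the same moments up to order $L$ and
\begin{equation}\label{eq:gap}
\int\gamma\,d\pi_1-\int\gamma\,d\pi_0>c_\alpha/L,\qquad c_\alpha>0 .
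\end{equation}
After a small common translation, they live on $[-\eta_0,\eta_0]$, have no atom at $0$, and keep these two properties.

\emph{The laws.} Let $Q_i=(2^{-i-1},2^{-i})^d$ for $i\ge1$. Start from the law under which $Y\sim\mathcal U[-\alpha,1-\alpha]$ independently of $X$, so that $q=0$. To \emph{perturb $Q=Q_i$ at size $n$}, divide it into $k^d$ equal subcubes, with $k=\lceil(n/\log n)^{1/d}\rceil$. On each subcube $B$, choose a nonzero $\eta_B\in[-\eta_0,\eta_0]$. Given $X=x\in B$, let $Y$ have the law of $\chi(x)\xi$, where
\[
\chi(x)=\eta_0\operatorname{dist}_\infty(x,\partial B)^\beta,\qquad\xi\sim\nu_{\eta_B}.
\]
Any number of the cubes $Q_i$ may be perturbed, at any sizes. On each subcube, $q$ is a multiple of $\chi$ by a factor in $[-2,2]$, and $q$ vanishes outside the interiors of the subcubes. It is therefore $\beta$-H\"older with constant $4\eta_0\le1$. The output stays in $[-\alpha,1-\alpha]$ and has density at least $1/2$ there. Hence (U) holds, $D\ge\alpha(1-\alpha)/4$, and all these laws belong to $\mathcal P(\beta,M)$.

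\emph{One cube.} Perturb $Q$ at size $n$, the configuration outside $Q$ being fixed. Take $L=\lceil e^2\log n\rceil$. Draw a fair bit $\iota$, and then the $\eta_B$ independently from $\pi_\iota$. The following estimates are uniform in the configuration outside $Q$.

Let $u=\int_Q\chi\,dx$, which is of order $(\log n/n)^{\beta/d}$, with constants depending on $Q$. The numerator $\cR(q)$ is a constant plus $uk^{-d}\sum_B\gamma(\eta_B)$. The marginal law of $Y$ depends on the $\eta_B$ only through their average, and $D$ is a $4u$-Lipschitz function of this average. The two priors have the same mean. By Chebyshev's inequality, given $\iota$, the index is therefore within $O_P(uk^{-d/2})=o_P(u/L)$ of a number $S_\iota$. By \eqref{eq:gap} and $D\le1$,
\[
|S_1-S_0|\ge c_\alpha u/L\ge4c_Q\rho_n\quad\text{for some }c_Q>0.
\]

The probability that some subcube contains more than $L$ of the $X_i$ is at most $k^d(e\log n/L)^L\le k^de^{-L}$, which tends to zero. Outside this event, the conditional density of the outputs is a polynomial of degree at most $L$ in each $\eta_B$. Its average is then the same under both priors. So the total variation distance between the laws of the sample given $\iota=0$ and given $\iota=1$ tends to zero, and every guess of $\iota$ errs with probability at least $1/2-o(1)$. Guessing the $S_\iota$ nearest to $\tilde S_n$, we obtain, for $n\ge n_Q$ and every estimator,
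\begin{equation}\label{eq:bayes}
\E_{\rm prior}\,\PP\big(|\tilde S_n-S|\ge c_Q\rho_n\big)\ge1/3 .
\end{equation}
With $Q=Q_1$ this proves (i).

\emph{All cubes.} Choose increasing sizes $n_i\ge n_{Q_i}$ with $\epsilon_{n_i}\le c_{Q_i}$. Perturb each $Q_i$ at size $n_i$, with independent priors as above. Conditioning on the other cubes shows that \eqref{eq:bayes} holds for $(Q_i,n_i)$, for every $i$. By the reverse Fatou lemma, the prior mean of $\limsup_i\PP(|\tilde S_{n_i}-S|\ge\epsilon_{n_i}\rho_{n_i})$ is at least $1/3$. Some law of the family therefore satisfies (ii).
\end{proof}

\begin{remark}
Take $d=1$, $\beta<1/2$ and $\epsilon_n=1/\log n$ in (ii). Then $\sqrt n(\tilde S_n-S)$ is not tight. By the conditional quantile transform, the law obtained is that of a model $Y=f(X,X')$ with two independent uniform inputs and $f$ bounded. The estimator of \cite{MN} uses only the pairs $(X_i,Y_i)$. Thus \cite[Proposition 4.2]{MN} cannot hold under a moment assumption alone, and the exponent $1/2$ in Theorem \ref{th:clt} cannot be lowered for any estimator.
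\end{remark}

\subsection{Illustration with unbounded inputs}

Unbounded inputs and quantiles can be treated by stratification, at the price of known bounds on each stratum.

\begin{corollary}\label{co:strata}
Let the range of a real input $X$ be partitioned into known bounded intervals $E_k$ with probabilities $w_k>0$. Suppose that, given $X\in E_k$ and after an affine rescaling of $E_k$ to $[0,1]$, the law of $(X,Y)$ belongs to $\mathcal H(1/2,M_k)$, with $M_k$ known and a common $\kappa$. Assume {\rm(U)}, $\E Y^2<\infty$ and $\sum_kM_k\sqrt{w_k}<\infty$. Let $T^{(k)}$ be the statistic $T_{M_k,1/2}$ computed from the $n_k$ observations in $E_k$. Then the conclusions of Theorem \ref{th:clt} hold for \eqref{eq:est} with $\hat T=\sum_k(n_k/n)T^{(k)}$.
\end{corollary}

\begin{proof}
Let $\cR^{(k)}$ be the empirical risk in $E_k$. Then
\[
\sqrt n\,(\hat T-\cR_n(q))=\sum_k\frac{n_k}{\sqrt n}\big(T^{(k)}-\cR^{(k)}(q)\big).
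\]
Condition on the strata of the observations. By Proposition \ref{pr:main} and \eqref{eq:crit}, or trivially if $n_k<8$, the $k$-th term has $L^1$ norm at most $CM_k\E\sqrt{n_k/n}\le CM_k\sqrt{w_k}$. For fixed $k$ it tends to zero in probability, because $\hj\to\infty$ in that stratum. So the sum is $o_P(1)$, and the rest of the proof of Theorem \ref{th:clt} applies.
\end{proof}

\begin{example}
The test case of \cite{FKR,MN} is $Y=X-X'$, with $X$ and $X'$ independent standard exponential variables. Here $q(x)=x+\log\alpha$. Corollary \ref{co:strata} applies with $E_k=[k,k+1)$, $\kappa=2$, $M_k=k+1+|\log\alpha|$ and $w_k\le e^{-k}$. It applies equally to $Y=X-\varsigma(X)(X'+\log\alpha)$ for any bounded measurable function $\varsigma\ge0$, however irregular, since then $q(x)=x$.
\end{example}

\section{Conclusion}

On the H\"older scale for the conditional quantile, a first order QOSA index can be estimated efficiently if and only if $\beta\ge1/2$. Below this value the minimax rate is $n^{-\beta}(\log n)^{\beta-1}$, and adaptation to the smoothness does not affect the rate. For pairs of inputs the threshold is $\beta=1$. We have not treated $\beta>1$, which matters only for groups of three inputs or more. Our lower bounds use concentrated conditional laws, so they do not cover smaller models in which the whole conditional density is smooth. Finally, the constants of the procedure were chosen for the proofs, and a version suited to moderate sample sizes remains to be designed.

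\end{document}
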